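# Tangent Losses for Multiclass Decisions with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

The double hinge loss is built from tangents to the logistic loss, and it keeps the decision rule of logistic regression. We ask whether finitely many tangents still give a consistent loss when there are more than two classes, so that the decision thresholds are no longer finite in number. We prove that they do for almost every cost matrix, with any number of classes and actions. The loss can be taken uniformly within $\varepsilon$ of the cross-entropy, with a linear excess risk bound whose constant has the optimal order $\varepsilon^{-1/2}$. Exceptions do exist: we give a three-class problem with a reject option for which every finite set of tangents is inconsistent. Lowering the tangents by arbitrarily small amounts removes all exceptions. Finally, for Chow's rule with $K$ classes, $2^{\Theta(K)}$ tangents are necessary and sufficient, and yet a consistent tangent loss can be evaluated in $O(K\log K)$ time.

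## 1 Introduction

A Bayes decision depends only on the region of the simplex in which the posterior probabilities fall. In binary classification with rejection, these regions are delimited by the two thresholds of Chow (1970). Grandvalet, Rakotomamonjy, Keshet and Canu (2008) drew a recipe from this fact: replace the logistic loss by its tangents at the thresholds, add a zero piece, and decide as in logistic regression. The result is the double hinge loss, which extends the loss of Bartlett and Wegkamp (2008). They suggested that the recipe should also apply to multi-category problems.

The related constructions that we know of are binary. Hérault and Grandvalet (2007) truncate the likelihood outside an interval, and Kimes et al. (2014) use tangents at any finite set of thresholds. For several classes, consistent polyhedral losses exist for all costs (Finocchiaro et al., 2022). They have linear excess risk bounds, whereas the cross-entropy only has a square-root bound (Frongillo & Waggoner, 2021). These constructions, however, come with their own decision rules and do not aim to stay close to the likelihood.

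We study the original recipe for $K\ge 3$ classes. Decision boundaries then contain a continuum of points, so a polyhedral loss cannot be tangent all along them. The recipe nevertheless succeeds under a generic condition on the costs, and it can fail without that condition. A slight relaxation succeeds for all costs. This strengthens the known existence theorem for polyhedral losses: the decision rule can be fixed in advance to be that of logistic regression, and the loss can be as close to the cross-entropy as one wishes.

Section 2 fixes the setting. Section 3 defines tangent losses and proves the existence theorem. Section 4 gives the counterexample and its remedy. Section 5 treats Chow's rule with many classes, including the training problem, and Section 6 concludes.

## 2 Problem Setting and the Bayes Rule

Labels belong to $\{1,\dots,K\}$. We write $\Delta$ for the probability simplex, $\Delta^\circ$ for its points with positive coordinates, and $e_y$ for its vertices. The posterior probabilities at a pattern $X$ form a vector $\eta(X)\in\Delta$.

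Each action $a$ in a finite set $\mathcal A$ has a cost vector $c_a\in[0,1]^K$, and these vectors are distinct. Rejection, when available, is the action $0$. The regret of $a$ at $p\in\Delta$ is

$$\rho_a(p)=\max_{b\in\mathcal A}\,(c_a-c_b)\cdot p .$$

It is convex and 1-Lipschitz for the $\ell_1$ norm. The Bayes actions at $p$ form the set $A(p)=\{a:\rho_a(p)=0\}$. For nonempty $T\subseteq\mathcal A$, let

$$F_T=\{p\in\Delta: T\subseteq A(p)\},\qquad W_T=\operatorname{span}\{c_a-c_b: a,b\in T\}.$$

The polytope $F_a=F_{\{a\}}$ is the Bayes region of $a$. In its interior, $a$ is the only Bayes action.

We call the costs **regular** if, for every $p\in\Delta$,

$$\text{no nonzero vector of } W_{A(p)} \text{ vanishes on the support of } p. \tag{1}$$

This only constrains ties on the boundary of the simplex, and it holds for almost all costs. Indeed, suppose that (1) fails at $p$, and fix $a_0\in A(p)$. Consider the matrix with rows $c_a-c_{a_0}$, $a\in A(p)\setminus\{a_0\}$, restricted to the support of $p$. Its rows are dependent, and so are its columns, since it annihilates $p$. Hence its maximal minors vanish, and these are nonzero polynomials in the costs. Irregular costs thus lie in finitely many algebraic hypersurfaces.

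## 3 Training Criterion

### 3.1 Tangent Losses

For scores $f\in\mathbb R^K$, let $\sigma_y(f)=e^{f_y}/\sum_j e^{f_j}$ and $\ell_{\log}(y,f)=-\log\sigma_y(f)$. A *plug-in rule* is any measurable choice $d(f)\in A(\sigma(f))$.

Let $H$ be the entropy and $\mathrm{KL}$ the Kullback–Leibler divergence, with natural logarithms. For $p\in\Delta$,

$$p\cdot f+H(p)-f_y=\ell_{\log}(y,f)-\mathrm{KL}(p\|\sigma(f)). \tag{2}$$

The left side is therefore the tangent to $\ell_{\log}(y,\cdot)$ where $\sigma(f)=p$. For $p$ on the boundary, it is an asymptote. Given a finite set $P\subset\Delta$ containing the vertices, we define the **tangent loss**

$$\ell_P(y,f)=\max_{p\in P}\,\{p\cdot f+H(p)\}-f_y . \tag{3}$$

The vertex $e_y$ supplies the zero piece, so the loss vanishes on examples that are classified correctly with high confidence.

We will also use the *lowered* loss $\ell_{P,s}$, in which $H(p)$ is replaced by $H(p)-s_p$ with $s_p\ge0$. Unless stated otherwise, $s=0$. For $q\in\Delta^\circ$, put

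$$m(q)=\min_{p\in P}\{\mathrm{KL}(p\|q)+s_p\},\qquad G_p(q)=\mathrm{KL}(p\|q)+s_p-m(q),$$

and let $N(q)=\{p\in P:G_p(q)=0\}$ be the set of points *nearest* to $q$. By (2),

$$\ell_{\log}(y,f)-\ell_{P,s}(y,f)=m(\sigma(f)). \tag{4}$$

The conditional risk of a loss $\ell$ is $L(\eta,f)=\sum_y\eta_y\ell(y,f)$, and its infimum over $f$ is $L^*(\eta)$. The loss is *Fisher consistent* with the rule $d$ if $d(f)\in A(\eta)$ whenever $f$ minimizes $L(\eta,\cdot)$. A stronger property is a *linear bound with constant $C$*: for all distributions and all measurable score functions,

$$\mathrm E\,\rho_{d(f(X))}(\eta(X))\ \le\ C\ \mathrm E\big[L(\eta(X),f(X))-L^*(\eta(X))\big]. \tag{5}$$

The left side is the excess risk of the decisions. Under (5), every convergence rate for the surrogate risk carries over to it.

**Lemma 1.** *For the loss $\ell_{P,s}$ and each $\eta\in\Delta$, the infimum $L^*(\eta)$ is attained, and there are probability weights $\alpha$ on $P$ with mean $\eta$ such that*

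$$L(\eta,f)-L^*(\eta)=\sum_{p\in P}\alpha_p\,G_p(\sigma(f))\quad\text{for all } f. \tag{6}$$

*Consequently, (5) holds for every plug-in rule if*

$$\rho_a(p)\le C\,G_p(q)\quad\text{for all } p\in P,\ q\in\Delta^\circ,\ a\in A(q). \tag{7}$$

*Proof.* The number $L^*(\eta)$ is the value of the linear program that minimizes $\xi-\eta\cdot f$ subject to $\xi\ge p\cdot f+H(p)-s_p$ for $p\in P$. Its dual maximizes $\sum\alpha_p(H(p)-s_p)$ over probability weights with mean $\eta$. The dual is bounded, and it is feasible because $P$ contains the vertices. Both optima are thus attained and equal.

For an optimal $\alpha$ and $q=\sigma(f)$, (4) gives $L(\eta,f)=\sum\alpha_p(\mathrm{KL}(p\|q)+H(p))-m(q)$. Subtracting $L^*(\eta)$ yields (6). Finally, $\rho_a(\eta)\le\sum\alpha_p\rho_a(p)$ by convexity, so (6) and (7) imply (5). $\square$

Conversely, consistency forces the nearest points to respect the Bayes regions.

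**Lemma 2.** *Suppose that $\ell_P$ is Fisher consistent with some plug-in rule $d$. Then:*

1. *For every $q\in\Delta^\circ$, some $a\in A(q)$ satisfies $N(q)\subseteq F_a$.*
2. *$P$ contains the vertices of every Bayes region with nonempty interior.*
3. *If $q\in\Delta^\circ$ and $A(q)=\{a,b\}$ with $a\ne b$, then $N(q)$ meets $F_a\cap F_b$.*

*Proof.* For $p\in P$, we have $L(p,f)=H(p)+G_p(\sigma(f))$. So $f$ minimizes $L(p,\cdot)$ for all $p\in N(\sigma(f))$, and therefore $N(\sigma(f))\subseteq F_{d(f)}$. This proves 1.

Let $\eta$ be interior to $F_a$, and let $f$ minimize $L(\eta,\cdot)$. Then $d(f)=a$, and (6) shows that $\eta$ is in the convex hull of $N(\sigma(f))\subseteq P\cap F_a$. Taking closures proves 2.

For 3, we may assume by 1 that $N(q)\subseteq F_a$. There are points $q'$ arbitrarily close to $q$ with $A(q')=\{b\}$. They satisfy $N(q')\subseteq F_b$ by 1. Since $P$ is finite, those close enough to $q$ also satisfy $N(q')\subseteq N(q)$. $\square$

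**Note on the Double Hinge** For $K=2$, let $P$ consist of the vertices and Chow's two thresholds. The double hinge loss is (3) with the piece having $p_y=0$ omitted from $\ell_P(y,\cdot)$.

Omitting pieces with $p_y=0$ never repairs an inconsistency, for any $K$. The reduced loss $\ell'$ is at most $\ell_P$, while, with the weights of Lemma 1,

$$\sum_y\eta_y\ell'(y,f)=\sum_p\alpha_p\sum_y p_y\ell'(y,f)\ge\sum_p\alpha_pH(p)=L^*(\eta).$$

Every minimizer for $\ell_P$ is thus a minimizer for $\ell'$. Our negative results therefore cover both versions.

### 3.2 Consistency for Regular Costs

The following theorem is our main result.

**Theorem 1.** *Suppose that the costs are regular. There is a constant $C_0$, depending on the costs, such that every $\varepsilon\in(0,1]$ admits a tangent loss with*

$$|P|\le C_0\,\varepsilon^{-(K-1)/2},\qquad 0\le\ell_{\log}-\ell_P\le\varepsilon,$$

*which satisfies (5) with $C=C_0\,\varepsilon^{-1/2}$ for every plug-in rule.*

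*The order of $|P|$ is optimal among tangent losses within $\varepsilon$ of $\ell_{\log}$. Unless one action is optimal on all of $\Delta$, the order of $C$ is optimal among all losses within $\varepsilon$ of $\ell_{\log}$ used with a plug-in rule.*

We will place tangents on the sets $F_T$ and keep an empty margin around each of them, the margin being much wider when more actions tie. The idea of protecting faces by empty neighborhoods comes from conforming Delaunay meshing in three dimensions (Murphy et al., 2001; Cohen-Steiner et al., 2004). We first solve the Euclidean problem that appears when the simplex is magnified around a point $p^*$.

**The Local Problem** Let $U\subseteq\mathcal A$ be nonempty and let $p^*\in F_U$. By regularity,

$$\langle v,w\rangle=\sum_y p^*_y\,v_yw_y$$

is an inner product on $W_U$, even when $p^*$ is on the boundary of $\Delta$. We write $|\cdot|$ and $\operatorname{dist}$ for its norm and distance. For $x\in W_U$, $a\in U$ and nonempty $T\subseteq U$, let

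$$\rho^U_a(x)=\max_{b\in U}\langle c_a-c_b,x\rangle,\qquad A^U(x)=\{a\in U:\rho_a^U(x)=0\},$$

$$C^U_T=\{x\in W_U:T\subseteq A^U(x)\}.$$

The sets $C_T^U$ are closed cones, with $C_U^U=\{0\}$, and each $\rho_a^U$ is 1-Lipschitz. Since the sets $F_U$ are compact, there is a single $\kappa\ge1$ such that

$$|x|\le\kappa\max_{a\in U}\rho^U_a(x)\quad\text{for all } U,\ p^*\in F_U,\ x\in W_U. \tag{8}$$

Put $B=9\kappa$ and $\Lambda=B^{|\mathcal A|}$. The points that respect all the margins form the closed set

$$Z^U=\{z\in W_U:\ \operatorname{dist}(z,C_T^U)\notin(0,\Lambda^{|T|})\ \text{ for all nonempty } T\subseteq U\}.$$

It contains $0$.

**Lemma 3.** *Let $x\in W_U$ be nonzero. If $z\in Z^U$ maximizes $\langle x,\cdot\rangle$ among the points of $Z^U$ with norm $|z|$, then $A^U(x)\subseteq A^U(z)$.*

*Proof.* We use induction on $k=|U|$. The case $k=1$ is vacuous, and the case $z=0$ is trivial. Otherwise, $R=|z|\ge\Lambda^k$. Rescale $x$ so that $|x|=R$. Then $z$ is a point nearest to $x$ among those of $Z^U$ with norm $R$.

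At most $k-1$ of the regrets $\rho_a^U(x)$ are nonzero. Hence, for some $\tau=\Lambda^{k-1}B^j$ with $0\le j<k$, none of them is in $(\tau,B\tau]$. Let $V=\{a\in U:\rho_a^U(x)\le\tau\}$. Since $\kappa\tau<\Lambda^k\le R$, (8) gives $V\ne U$.

Write each $v\in W_U$ as $v'+v''$, with $v'\in W_V$ and $v''\perp W_V$. For $a\in V$, we have $\rho^V_a(x')\le\rho_a^U(x)\le\tau$, so $|x'|\le\kappa\tau<R$. On the closed ball of radius $B\tau$ around $x$, the actions outside $V$ have positive regret. Thus $A^U(v)=A^V(v')$ on this ball. We deduce that

$$\text{if } |v|=R \text{ and } |v-x|\le 8\kappa\tau,\ \text{ then }\ v\in Z^U\iff v'\in Z^V. \tag{9}$$

Indeed, the condition for $T=U$ holds because $R\ge\Lambda^k$. For $T\ne U$, we have $\Lambda^{|T|}\le\tau$, so the condition only involves points within $\tau$ of $v$. These points lie in the above ball. There, $C_T^U$ has no points if $T\not\subseteq V$, and it coincides with $\{u:u'\in C_T^V\}$ if $T\subseteq V$. This proves (9).

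The point $Rx''/|x''|$ is within $2|x'|$ of $x$, and it belongs to $Z^U$ by (9). Hence $|z-x|\le2|x'|$. If $x'=0$, then $z=x$ and we are done.

Otherwise, $|z'|\le3\kappa\tau$, and $z'\in Z^V$ by (9). Take any $w\in Z^V$ with $|w|=|z'|$. The point $w+z''$ has norm $R$, and its distance to $x$ is at most $|w-z'|+|z-x|\le8\kappa\tau$. So it belongs to $Z^U$, and the optimality of $z$ gives $\langle x',w\rangle\le\langle x',z'\rangle$. By induction, $A^V(x')\subseteq A^V(z')$, that is, $A^U(x)\subseteq A^U(z)$. $\square$

**Choosing the Tangents** We measure margins in the simplex with the Hellinger distance

$$D(p,q)=2\|\sqrt p-\sqrt q\|_2\ \ge\ \|p-q\|_1,$$

setting $D(p,\emptyset)=\infty$. For $0<h\le\delta\le1$, let $E(h,\delta)$ be the set of $p\in\Delta$ such that

$$D(p,F_T)\notin(0,\Lambda^{|T|}h)\ \text{ for all nonempty } T\subseteq\mathcal A,\qquad p_y\notin(0,\delta^2h^2)\ \text{ for all } y.$$

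This set contains the vertices when $h$ is small. Group its points according to the integer vector $(\lfloor\sqrt{p_y}/(\delta h)\rfloor)_y$. Let $P(h,\delta)$ consist of one representative of each group, together with the vertices. The unit sphere meets $O((\delta h)^{-(K-1)})$ cubes of a grid with step $\delta h$, so $|P(h,\delta)|=O((\delta h)^{-(K-1)})$.

*Proof of Theorem 1.* We claim that there is a $\delta\in(0,1]$ such that, for all $h\le\delta$, the set $P=P(h,\delta)$ satisfies

$$m(q)\le h^2/\delta\quad\text{and}\quad \delta h\,\rho_a(p)\le G_p(q)\qquad(q\in\Delta^\circ,\ a\in A(q),\ p\in P). \tag{10}$$

With $h=\delta\sqrt\varepsilon$, the existence statement then follows from (4) and Lemma 1.

Suppose that the claim is false. For $\delta_n=1/n$, we find $h_n\le\delta_n$ and $q_n\in\Delta^\circ$ at which (10) fails. Write $P_n$ and $m_n$ for the corresponding objects.

*Step 1: magnification.* Passing to a subsequence, we may assume that $q_n\to p^*$ and that each ratio $\rho_b(q_n)/h_n$ converges in $[0,\infty]$. Let $U$ be the set of actions for which this limit is finite. It is nonempty, and $p^*\in F_U$. We use the local problem for this pair.

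Define the linear map $\pi:\mathbb R^K\to W_U$ by $\langle\pi v,w\rangle=v\cdot w$ for all $w\in W_U$. For $w\in W_U$, let $\iota w=(p_y^*w_y)_y$. Then $\pi\iota w=w$. The vector $\iota w$ vanishes outside the support of $p^*$, and its coordinates sum to zero because the actions of $U$ tie at $p^*$.

For $a,b\in U$, we have $(c_a-c_b)\cdot q_n=O(h_n)$. So we may also assume that $\pi q_n/h_n\to x$.

Call a sequence $p_n\in\Delta$ *near* if $\|p_n-q_n\|_1=O(h_n)$. Along such a sequence, the actions outside $U$ eventually have positive regret, so that

$$A(p_n)=A^U(\pi p_n)\quad\text{for large } n. \tag{11}$$

*Step 2: convergence of the margins.* Let $p_n$ be near, with $\pi p_n/h_n\to w$. We show that

$$\frac{D(p_n,F_T)}{h_n}\ \longrightarrow\ \begin{cases}\operatorname{dist}(w,C_T^U)&\text{if } T\subseteq U,\\ \infty&\text{otherwise.}\end{cases} \tag{12}$$

For the lower bound, suppose that $p_n'\in F_T$ and $D(p_n,p'_n)=O(h_n)$ along a subsequence. Then $p'_n$ is near, so (11) gives $T\subseteq U$ and $\pi p'_n\in C_T^U$. By the Cauchy–Schwarz inequality,

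$$v\cdot(p_n-p_n')\le\Big(\sum_y v_y^2\,\tfrac14\big(\sqrt{p_{n,y}}+\sqrt{p'_{n,y}}\big)^2\Big)^{1/2}D(p_n,p_n').$$

The first factor tends to 1 uniformly over unit vectors $v\in W_U$. Hence $|\pi p_n-\pi p'_n|\le(1+o(1))D(p_n,p_n')$, which proves the lower bound.

For the upper bound, let $T\subseteq U$, let $u\in C_T^U$ be nearest to $w$, and put $p'_n=p_n+\iota(h_nu-\pi p_n)$. For large $n$, this is a near sequence in $\Delta$ with $\pi p'_n=h_nu$. So $p_n'\in F_T$ by (11). Expanding the square roots on the support of $p^*$ gives $D(p_n,p'_n)=h_n(|u-w|+o(1))$.

*Step 3: available tangents.* We show that

$$\limsup_n\ m_n(q_n)/h_n^2\le\tfrac12\operatorname{dist}(x,Z^U)^2. \tag{13}$$

Let $w=\theta w_0$, with $w_0\in Z^U$ and $\theta>1$. The distance from $w$ to each cone $C_T^U$ is either zero or strictly greater than $\Lambda^{|T|}$.

Form $\tilde q_n$ from $q_n$ by setting to zero the coordinates smaller than $\delta_n^2h_n^2$, and moving their mass to one coordinate in the support of $p^*$. Put $p_n=\tilde q_n+\iota(h_nw-\pi\tilde q_n)$. For large $n$, this is a near sequence with $\pi p_n=h_nw$. If $T\subseteq A^U(w)$, then $p_n\in F_T$ by (11). For every other $T$, (12) gives $D(p_n,F_T)>\Lambda^{|T|}h_n$ eventually. Thus $p_n\in E(h_n,\delta_n)$.

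Let $\hat p_n\in P_n$ be the representative of $p_n$. It has the same support as $p_n$, and the square roots of their coordinates differ by at most $\delta_nh_n$. Write

$$\mathrm{KL}(\hat p_n\|q_n)=\sum_y\psi(\hat p_{n,y},q_{n,y}),\qquad \psi(s,t)=s\log\frac st-s+t\ \le\ \frac{(s-t)^2}{t}.$$

There are three kinds of terms.

- If $p_y^*>0$, then $\hat p_{n,y}-q_{n,y}=h_np^*_y(w-x)_y+o(h_n)$. The term is $\frac12h_n^2p_y^*(w-x)_y^2+o(h_n^2)$.
- If $q_{n,y}<\delta_n^2h_n^2$, then $\hat p_{n,y}=0$. The term is $q_{n,y}=o(h_n^2)$.
- Otherwise, $p_{n,y}=q_{n,y}\ge\delta_n^2h_n^2$, so $|\hat p_{n,y}-q_{n,y}|\le3\delta_nh_n\sqrt{q_{n,y}}$. The term is at most $9\delta_n^2h_n^2=o(h_n^2)$.

Hence $m_n(q_n)\le\frac12h_n^2|w-x|^2+o(h_n^2)$. Letting $\theta\downarrow1$ and minimizing over $w_0$ proves (13).

*Step 4: the contradiction.* By (13), the first inequality of (10) holds at $q_n$ for large $n$, so the second one fails. Along a subsequence, there are a fixed action $a\in A(q_n)$ and points $z_n\in P_n$ with

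$$\mathrm{KL}(z_n\|q_n)<m_n(q_n)+\delta_nh_n\,\rho_a(z_n). \tag{14}$$

In particular, $z_n\notin F_a$. Let $t_n=\|z_n-q_n\|_1$, so that $\rho_a(z_n)\le t_n$. Pinsker's inequality and (14) give $t_n^2/2\le O(h_n^2)+h_nt_n$. Thus $z_n$ is near, and the last term of (14) is $o(h_n^2)$.

We may assume that $\pi z_n/h_n\to z$. Since $z_n\in E(h_n,\delta_n)\setminus F_a$ for large $n$, (12) gives

$$z\in Z^U,\qquad \operatorname{dist}(z,C_{\{a\}}^U)\ge\Lambda. \tag{15}$$

On the other hand, $x\in C^U_{\{a\}}$ by (11) applied to $q_n$.

Put $v=z-x$. The Gibbs variational inequality gives

$$\begin{aligned}\mathrm{KL}(z_n\|q_n)&\ge h_nv\cdot z_n-\log\sum_yq_{n,y}e^{h_nv_y}\\&=h_nv\cdot(z_n-q_n)-\tfrac12h_n^2\operatorname{Var}_{q_n}(v)+O(h_n^3).\end{aligned}$$

Here $v\cdot(z_n-q_n)=h_n(|v|^2+o(1))$, and $\operatorname{Var}_{q_n}(v)\to|v|^2$ because $p^*\cdot v=0$. The right side is therefore $\frac12h_n^2|z-x|^2+o(h_n^2)$.

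Comparing with (13) and (14), we see that $z$ is a point of $Z^U$ nearest to $x$. If $x=0$, then $z=0$. If $x\ne0$, Lemma 3 applies. In both cases $z\in C_{\{a\}}^U$, which contradicts (15). This proves (10).

*Step 5: optimality.* If $m\le\varepsilon$ on $\Delta^\circ$, Pinsker's inequality shows that the $\ell_1$ balls of radius $\sqrt{2\varepsilon}$ centered on $P$ cover $\Delta$. Comparing volumes gives $|P|=\Omega(\varepsilon^{-(K-1)/2})$.

If no action is always optimal, choose a region $F_a\neq\Delta$ with nonempty interior. Choose a segment in $\Delta^\circ$, with direction $v$, that starts in this interior and leaves $F_a$ at $p_0$. For small $\varepsilon$, put $\eta=p_0+\sqrt\varepsilon\,v$ and $q=p_0-\sqrt\varepsilon\,v$. Every plug-in rule chooses $a$ at $f=\log q$. Since $\rho_a$ is piecewise linear, $\rho_a(\eta)=\Omega(\sqrt\varepsilon)$. For any loss within $\varepsilon$ of $\ell_{\log}$, the conditional excess risk at $f$ is at most $\mathrm{KL}(\eta\|q)+2\varepsilon=O(\varepsilon)$. Hence $C=\Omega(\varepsilon^{-1/2})$. $\square$

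**Note on Close Relatives** The loss (3) is a Fenchel–Young loss (Blondel et al., 2020), and Lemma 1 is an instance of the usual duality for such losses. The sets $N(q)$ describe a Bregman Voronoi diagram (Boissonnat et al., 2010). Finocchiaro et al. (2022) use the same duality with the Bayes risk of the target problem as the entropy, and then construct a decision rule. Cao et al. (2025) add that Bayes risk to a smooth entropy, and obtain smooth losses with linear bounds under a tailored rule. Mohri and Zhong (2026) also obtain smooth losses with linear bounds. In Theorem 1, both the entropy and the rule are prescribed, and only the points of tangency are free.

## 4 Irregular Costs

### 4.1 A Problem with No Consistent Tangent Loss

Consider a diagnosis with a healthy class and two similar diseases. Confusing the two diseases has a small cost $\gamma$, every other error costs 1, and rejection costs $r\in(0,1)$.

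| action | $y=1$ | $y=2$ | $y=3$ |
|:-:|:-:|:-:|:-:|
| $1$ | $0$ | $1$ | $1$ |
| $2$ | $1$ | $0$ | $\gamma$ |
| $3$ | $1$ | $\gamma$ | $0$ |
| $0$ | $r$ | $r$ | $r$ |

The Bayes action is unique at each vertex. On each edge, the restricted cost vectors are distinct, and three Bayes actions can tie only if $r\in\{\gamma/2,1/2\}$. So Theorem 1 applies for every other value of $r$.

**Theorem 2.** *If $r=1/2$ and $0<\gamma\le1/35$, no tangent loss is Fisher consistent with any plug-in rule.*

The reason is that the scores at which a given tangent is active form a convex set, whereas Bayes regions are convex in the probabilities. Near a thin corner on an edge of the simplex, these two convexities are incompatible.

*Proof.* Suppose that $\ell_P$ is Fisher consistent. The rejection region is the triangle

$$F_0=\{p:\ p_1\le\tfrac12,\ \ p_1+\gamma p_2\ge\tfrac12,\ \ p_1+\gamma p_3\ge\tfrac12\}.$$

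Its side $F_0\cap F_2$ consists of the points

$$q(s)=\big(\tfrac12-\gamma s,\ \tfrac12-(1-\gamma)s,\ s\big),\qquad 0\le s\le\frac1{4-2\gamma}.$$

By Lemma 2, both endpoints are in $P$. Let $2s$ be the least positive parameter such that $p=q(2s)$ is in $P$.

We first show that $p\in N(q(s))$. Since $A(q(s))=\{0,2\}$, Lemma 2 shows that some point of the side is nearest to $q(s)$. The function $u\mapsto\mathrm{KL}(q(u)\|q(s))$ increases for $u\ge s$, so it suffices to compare $p$ with $q(0)$.

Let $\varphi(u)=-H(q(u))$. On the side we have $q_1(u),q_2(u)\ge u$, and therefore

$$\varphi'''(u)=\frac{\gamma^3}{q_1(u)^2}+\frac{(1-\gamma)^3}{q_2(u)^2}-\frac1{u^2}<0 .$$

The divergence along the side is the Bregman divergence of $\varphi$. Thus

$$\mathrm{KL}(p\|q(s))=\int_0^su\,\varphi''(2s-u)\,du<\int_0^su\,\varphi''(u)\,du=\mathrm{KL}(q(0)\|q(s)),$$

and $p\in N(q(s))$.

We also have $p\in N(p)$. The piece of (3) indexed by $p$ is therefore maximal at the scores $\log q(s)$ and $\log q(2s)$, and hence at their midpoint. This means that $p\in N(g)$, where $g_y\propto\sqrt{q_y(s)q_y(2s)}$.

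We now locate $g$. Put $b=\frac12-\gamma$, $\mu=(1-s)/(2s)$ and $\nu=(1-2s)/(4s)$, so that $\mu>2\nu$. Then $q(s)\propto(\mu+b,\mu-b,1)$ and $q(2s)\propto(\nu+b,\nu-b,1)$. Using the Cauchy–Schwarz inequality in the denominator,

$$\frac{g_1-g_2}{g_3}=\frac{2b(\mu+\nu)}{\sqrt{(\mu+b)(\nu+b)}+\sqrt{(\mu-b)(\nu-b)}}\ \ge\ \frac{2b(\mu+\nu)}{2\sqrt{\mu\nu}}\ \ge\ \frac{33}{35}\cdot\frac3{2\sqrt2}>1 .$$

The last inequality is $99^2>2\cdot70^2$. Hence $g_1>1/2$ and $A(g)=\{1\}$. Lemma 2 then requires $p\in F_1$, which is false because $p_1<1/2$. $\square$

### 4.2 Lowering the Tangents

The obstruction disappears if the pieces may lie slightly below the tangents.

**Theorem 3.** *For all costs and every $\varepsilon>0$, there is a lowered loss with $0\le\ell_{\log}-\ell_{P,s}\le\varepsilon$ that satisfies (5), with a finite constant, for every plug-in rule.*

*Proof.* We choose numbers $b_k>0$ for $k=|\mathcal A|,\dots,1$, starting with $b_{|\mathcal A|}=\varepsilon$.

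Suppose that $b_k$ is given. For each $T$ of size $k$, compactness provides a finite set $P_T\subseteq F_T$ such that the relatively open set

$$O_T=\{q\in\Delta:\ \mathrm{KL}(p\|q)<b_k/2\ \text{ for some } p\in P_T\}$$

contains $F_T$. If $k>1$, consider any $T$ of size $k-1$ and any $a\notin T$. The compact sets $F_T$ and $F_a\setminus O_{T\cup\{a\}}$ are disjoint. By Pinsker's inequality, we can choose $b_{k-1}\le b_k/4$ so small that, for all these pairs,

$$p\in F_T,\quad q\in F_a,\quad \mathrm{KL}(p\|q)\le b_{k-1}\quad\Longrightarrow\quad q\in O_{T\cup\{a\}}. \tag{16}$$

Let $P$ consist of the vertices and all the sets $P_T$, and put $s_p=\varepsilon-b_{|A(p)|}$. On $O_T\cap\Delta^\circ$, we have $m\le\varepsilon-b_{|T|}/2$. In particular, $0\le m\le\varepsilon-b_1/2$ everywhere, which gives the approximation by (4).

Now let $q\in F_a\cap\Delta^\circ$ and $p\in P\setminus F_a$, and put $k=|A(p)|$. If $\mathrm{KL}(p\|q)>b_k$, then $G_p(q)\ge\varepsilon-m(q)\ge b_1/2$. Otherwise, (16) gives $m(q)\le\varepsilon-b_{k+1}/2$, so that $G_p(q)\ge b_{k+1}/2-b_k\ge b_1$. Since $\rho_a\le1$, condition (7) holds with $C=2/b_1$. $\square$

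## 5 SVMs for Chow's Rule with Many Classes

The constant in Theorem 1 is not explicit. We now give an explicit loss for the standard problem in which every error costs 1 and rejection costs $r\in(0,1/2)$. With $t=1-r$, the Bayes regions are $F_i=\{p:p_i\ge t\}$ and $F_0=\{p:\max_ip_i\le t\}$.

### 5.1 Counting the Tangents

Let $M=K-1$, and let $P^\star$ consist of the vertices and all the points

$$t\,e_i+r\,u,\qquad 1\le i\le K,\quad u\in\Delta,\quad u_i=0,\quad Mu\in\mathbb Z^K .$$

Its size is $K+K\binom{2M-1}{M}\le K4^{K-1}$.

**Theorem 4.** *For every plug-in rule, $\ell_{P^\star}$ satisfies (5) with the constant*

$$C=\max\Big\{\frac1{1-\log2},\ \frac1{\log(t/r)}\Big\},$$

*which does not depend on $K$. Conversely, for $K\ge3$, every tangent loss that is Fisher consistent with a plug-in rule has $|P|\ge2^{(K-2)/8}$.*

*Proof.* We check (7). First let $a=i\ge1$, so that $q_i\ge t$. If $\rho_i(p)>0$, the largest coordinate of $p$ has an index $j\ne i$, and $\rho_i(p)=p_j-p_i$. Exchanging these two coordinates gives another point of $P^\star$. Comparing with this point,

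$$G_p(q)\ge(p_j-p_i)\log(q_i/q_j)\ge\rho_i(p)\log(t/r).$$

Next let $a=0$. The only points with positive regret are the vertices $p=e_i$, where $\rho_0(p)=r$. Write $q=q_ie_i+(1-q_i)w$, with $q_i\le t$. Let $\hat u$ be the empirical distribution of $M$ independent draws from $w$. As in Paninski (2003), Jensen's inequality gives

$$\mathrm E\,\mathrm{KL}(\hat u\|w)\le\log\mathrm E\sum_{j\ne i}\frac{\hat u_j^2}{w_j}=\log\Big(1+\frac{M-1}M\Big)<\log2 .$$

Choose an outcome $u$ with $\mathrm{KL}(u\|w)<\log2$. Comparing $e_i$ with $te_i+ru\in P^\star$, we obtain

$$\begin{aligned}G_{e_i}(q)&\ge-t\log t-r\log r+r\log\frac{1-q_i}{q_i}-r\log2\\&\ge-\log t-r\log2\ \ge\ r(1-\log2).\end{aligned}$$

This proves (7).

For the converse, let $q=te_1+rw$, where $w$ is a positive distribution on $\{2,\dots,K\}$. Then $A(q)=\{0,1\}$. By Lemma 2, some nearest point has the form $p=te_1+ru$ with $u_1=0$. Therefore

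$$r\,\mathrm{KL}(u\|w)=\mathrm{KL}(p\|q)\le\mathrm{KL}(e_1\|q)=-\log(1-r)\le r\log4 .$$

Since $P$ is finite, a limiting argument provides such a $u$ also when $w$ has zero coordinates.

Take $w$ uniform on a set $J\subseteq\{2,\dots,K\}$ of size $k=\lfloor M/2\rfloor$. Then $u$ is supported in $J$ and $H(u)\ge\log(k/4)$, so its support has at least $k/4$ elements. A given set of this size is contained in a fraction at most $(k/M)^{k/4}\le2^{-k/4}$ of the sets $J$. Hence $|P|\ge2^{k/4}\ge2^{(K-2)/8}$. $\square$

The exponential lower bound concerns tangent losses. Other polyhedral losses, with their own decision rules, need only polynomially many pieces (Ramaswamy et al., 2015).

### 5.2 Optimization Problem

The tangents of $P^\star$ need not be enumerated. Let $\beta_k=k\log k-(k-1)\log(k-1)$, which increases with $k$. If $u_j=n_j/M$, then

$$u\cdot f+H(u)=\log M+\frac1M\sum_j\sum_{k=1}^{n_j}(f_j-\beta_k).$$

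Let $S_i(f)$ be the sum of the $M$ largest numbers among $f_j-\beta_k$, for $j\ne i$ and $1\le k\le M$. Since $\beta_k$ increases, $S_i(f)$ is the largest value of the double sum when $u_i=0$. With $h_0=-t\log t-r\log(r/M)$, we obtain

$$\ell_{P^\star}(y,f)=\max_i\ \max\Big\{f_i,\ \ tf_i+h_0+\frac rM S_i(f)\Big\}-f_y . \tag{17}$$

By the exchange of coordinates used above, the outer maximum is attained at a class with the largest score. Computing $S_i$ then amounts to extracting $M$ elements from $M$ sorted lists. With a heap, the loss and a subgradient are obtained in $O(K\log K)$ operations.

The sum of the $M$ largest of some numbers $x_l$ equals $\min_\theta\{M\theta+\sum_l(x_l-\theta)_+\}$ (Ogryczak & Tamir, 2003). Thus (17) is the least value of $\xi-f_y$ subject to

$$\begin{cases}\xi\ge f_i,\qquad \xi\ge tf_i+h_0+r\theta_i+\dfrac rM\displaystyle\sum_{j\ne i}\sum_{k=1}^M\zeta_{ijk}&\text{for all } i,\\[3mm] \zeta_{ijk}\ge f_j-\beta_k-\theta_i,\qquad \zeta_{ijk}\ge0&\text{for all } i,\ j\ne i,\ k.\end{cases}$$

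With a squared norm penalty, training a kernel machine is therefore a convex quadratic program with $O(K^3)$ variables and constraints per example.

## 6 Conclusion

The construction behind the double hinge loss extends to almost every finite decision problem. Finitely many tangents to the cross-entropy preserve its decision rule and give a linear excess risk bound. They do so with the optimal trade-off between the constant of this bound and the distance to the cross-entropy. Exact tangency can fail with as few as three classes, but an arbitrarily small lowering always succeeds. For Chow's rule, exponentially many tangents are needed, and training remains a problem of polynomial size.

We have not determined exactly which irregular costs admit a consistent tangent loss. The proof of Theorem 2 suggests that the answer depends on the opening of the Bayes regions where they meet the boundary of the simplex.
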